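\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title[Mean Shift on log-concave clusters]{Mean Shift with Cauchy and Student kernels never splits a log-concave cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
To cluster accurately, the mean shift (MS) algorithm must keep different clusters apart and must not split a single one. Pal observed that positive definite kernels with power-law weights can do the first even at large bandwidths. These kernels are not log-concave, so the classical unimodality theorems do not guarantee the second. We prove that the convolution of \emph{any} log-concave density with $(1+|x|^2/h^2)^{-\beta/2}$, $\beta=1,2,\dots$, has exactly one stationary point, in \emph{any} dimension and at \emph{any} bandwidth $h$. This point is nondegenerate and attracts every MS trajectory. The same holds for the bandwidth-free weights $|x|^{-p}$ with integer $2\le p<d$. As a consequence, regularized Cauchy-type kernels near the limit of positive definiteness recover well-separated log-concave clusters exactly from large samples, however large the bandwidth. We also obtain O'Hara's conjecture on the uniqueness of the Riesz center of a convex body in $\R^d$ for all the orders $3,\dots,d$. The proof reads the MS fixed-point equation as the solvability condition of a Christoffel--Minkowski problem.
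\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The mean shift (MS) algorithm \cite{CM} repeatedly replaces a point by a weighted mean of the data. Two data points are put in the same cluster when their trajectories have the same limit. Convergence of the trajectories is known for large classes of kernels \cite{YT}, but it says nothing about whether the \emph{number} of limits is the right one.

Ghassabeh \cite{Gh} and Pal \cite{Pal} study the Hessian of the kernel density estimate (KDE) at its stationary points. Their criteria for nonsingularity require a bandwidth comparable to the size of the whole dataset, and at such bandwidths the Gaussian kernel merges all clusters. Pal found experimentally that the Cauchy-type profiles $1/(1+q^\alpha)$ with small $\alpha$ avoid this collapse. For these profiles, however, his Hessian criterion fails at every bandwidth.

We prove that the Hessian is definite at all stationary points with no condition on the bandwidth. We assume instead that a cluster has a log-concave density. This allows Gaussians of any covariance, uniform distributions on convex bodies, and skewed laws such as products of exponentials.

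\subsection{Summary of the main result}
Theorem \ref{main} concerns the MS weights
\[
(\eta^2+|x-y|^2)^{-p/2},\qquad p=2,3,4,\dots
\]
For $\eta=h$ and $p\ge3$ they come from the strictly positive definite kernels with profiles $(1+q)^{-(p-2)/2}$. These include the inverse multiquadric, the Cauchy kernel, and all multivariate Student kernels with an integer number of degrees of freedom. For $\eta=0$ they involve no bandwidth. The theorem says that, on a log-concave density, MS has one fixed point and converges to it from everywhere. Positive definiteness alone is not enough: a mixture of two Gaussian kernels can split a log-concave density (Proposition \ref{split}).

\subsection{Comparison with earlier work: scope and limitations}
There are three classical reasons for a smoothed log-concave density to be unimodal: the dimension is one (Ibragimov \cite{Ib}), the kernel is log-concave (Pr\'ekopa \cite{Pr}), or the density is centrally symmetric (Anderson \cite{An}). For uniform densities, power concavity also handles kernels that decay fast enough in terms of the dimension, such as the Poisson kernel \cite{Sa2}. None of these covers the Cauchy kernel on a general log-concave density.

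For uniform densities the question has been studied in convex geometry. O'Hara \cite[Remark 3.13]{OH} conjectured that the Riesz potential $\int_\Omega|x-y|^{a-d}dy$ of a convex body $\Omega\subset\R^d$ has a unique extremal point for every order $a$, and established this for $a\le1$ (following Moszy\'nska) and for $a\ge d+1$. In between, the published results we know of concern special shapes, such as certain bodies of revolution, non-obtuse triangles \cite{Sa1} and nearly spherical bodies \cite{OH2}. Corollary \ref{cor} treats all convex bodies and all integer orders $3\le a\le d$.

Our proof needs $p$ to be an \emph{integer}, since $p$ determines the degree of an elementary symmetric polynomial. We do not settle non-integer exponents, except near $p=2$ for given clusters.

\subsection{Clustering at large bandwidths}
At large bandwidths the weights of a singular kernel become $|x-y|^{-p}$, and positive definiteness forces $p\le2$ \cite[Lemmas 4 and 5]{Pal}. The real-data experiments in \cite{Pal} use $p=1.99$. From the case $p=2$ of our main theorem we deduce that, for exponents close enough to $2$, MS returns \emph{exactly} the true partition of a large sample from well-separated log-concave clusters (Theorem \ref{cluster}). No merging of nearby modes is needed, and the bandwidth is arbitrary.

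\subsection{How the paper is organized}
Section \ref{s2} fixes the notation, Section \ref{s3} outlines the argument and Section \ref{s4} states the main theorem. Section \ref{s5} collects the tools and Section \ref{s6} gives the proof. Section \ref{s7} contains the counterexample and the application to samples.

\section{Mathematical description of the MS algorithm on a density}\label{s2}

Let $\rho$ be a probability density on $\R^d$, let $k$ be a decreasing profile, and put $g=-k'$. The population KDE and the MS map at bandwidth $h$ are, up to a normalization of the former,
\[
f_{h,k}(x)=\int k\Big(\frac{|x-y|^2}{h^2}\Big)\rho(y)\,dy,
\qquad
M(x)=\frac{\int y\,g(|x-y|^2/h^2)\rho(y)\,dy}{\int g(|x-y|^2/h^2)\rho(y)\,dy}.
\]
The mode estimate sequence is $x_{i+1}=M(x_i)$. We call $\rho$ \emph{log-concave} if $\log\rho:\R^d\to[-\infty,\infty)$ is concave. Such a density is bounded and decays exponentially.

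\begin{definition}[Admissible parameters]
A pair $(p,\eta)$ is \emph{admissible in dimension $d$} if $p\ge2$ is an integer and either $\eta>0$, or $\eta=0$ and $p<d$.
\end{definition}

Put $R(y)=(\eta^2+|y|^2)^{1/2}$. Let $\kappa(R)=\log R$ if $p=2$ and $\kappa(R)=-R^{2-p}/(p-2)$ if $p\ge3$. For an admissible pair and a log-concave $\rho$, define
\[
\Psi(x)=\int\kappa(R(x-y))\rho(y)\,dy,\qquad G(x)=\int R(x-y)^{-p}\rho(y)\,dy.
\]
Since $R^{-p}$ is locally integrable, $\Psi$ is $C^2$ and $G$ is continuous and positive. The gradient of $\Psi$ and the MS map with weights $R^{-p}$ are
\begin{equation}\label{map}
\nabla\Psi(x)=\int(x-y)R(x-y)^{-p}\rho(y)\,dy,\qquad M(x)=x-\frac{\nabla\Psi(x)}{G(x)}.
\end{equation}
If $k(q)=(1+q)^{-\beta/2}$, $p=\beta+2$ and $\eta=h$, then $f_{h,k}$ is a negative multiple of $\Psi$. Finally, put
\[
D_p(y)=\partial_1\big(y_1R^{-p}\big)=R^{-p}\Big(1-\frac{p\,y_1^2}{R^2}\Big),
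\]
so that $\partial_{11}\Psi(0)=\int D_p\,\rho$.

\section{Main steps of the proof}\label{s3}

We use the scheme of \cite{Gh,Pal}, with a stronger conclusion at the end.

\smallskip
\noindent\textbf{Step 1:} The Hessian of $\Psi$ is positive definite at every stationary point.

\smallskip
\noindent\textbf{Step 2:} Hence the stationary points are isolated and attracting.

\smallskip
\noindent\textbf{Step 3:} Hence every trajectory converges. The basins are disjoint open sets covering $\R^d$, so there is only one.

\smallskip
The difficulty is in Step 1. The function $\Psi$ is not convex, so stationarity has to be used. Suppose that $\eta=0$ and that $\rho$ is uniform on a convex body $\{\varphi\le1\}$, where $\varphi$ is convex and homogeneous of degree one. In polar coordinates, $M(0)=0$ becomes
\[
\int_{\Sp^{d-1}}\theta\,\varphi(\theta)^{-j}\,d\theta=0,\qquad j=d+1-p.
\]
By a theorem of Guan and Ma, this is exactly the condition under which $\varphi^{-j}$ is the $j$-th elementary symmetric function of the Hessian of a \emph{convex} homogeneous function. We apply their theorem in one dimension higher. Two integrations by parts then turn $\partial_{11}\Psi(0)$ into an integral of principal minors of a positive semidefinite matrix. Additional variables account for a general log-concave density, for the bandwidth, and for strict positivity.

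\section{Statement of the main theorem}\label{s4}

\begin{theorem}\label{main}
Let $\rho$ be a log-concave probability density on $\R^d$ and let $(p,\eta)$ be admissible in dimension $d$. Then $\Psi$ has exactly one stationary point $x^*$. It is the global minimum, and $\nabla^2\Psi(x^*)$ is positive definite. Every mode estimate sequence converges to $x^*$, eventually at a linear rate.

In particular, for $k(q)=(1+q)^{-\beta/2}$ with $\beta\in\{1,2,\dots\}$ and for every $h>0$, the function $f_{h,k}$ has one mode and no other stationary point.
\end{theorem}

Taking $\rho$ uniform, $\eta=0$ and $p=d+2-a$ gives the following.

\begin{corollary}[O'Hara's conjecture for the orders $3,\dots,d$]\label{cor}
Let $\Omega\subset\R^d$ be a convex body, $d\ge3$. Each of the potentials
\[
\int_\Omega|x-y|^{a-d}\,dy\quad(a=3,\dots,d-1),\qquad-\int_\Omega\log|x-y|\,dy\quad(a=d)
\]
has exactly one critical point, which is a nondegenerate global maximum.
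\end{corollary}

After a translation and a rotation, Step 1 is the next lemma.

\begin{lemma}[The Hessian at a stationary point]\label{key}
In the setting of Theorem \ref{main}, if $\int yR^{-p}\rho\,dy=0$, then $\int D_p\,\rho\,dy>0$.
\end{lemma}

\begin{remark}
Let $\lambda$ be an even log-concave density on some $\R^N$. Applying the theorem to the product of $\rho$ and a dilate of $\lambda$ shows that the completely monotone profile $k(q)=\int(1+q+|z|^2)^{-\beta/2}\lambda(z)\,dz$ also gives a single stationary point at every bandwidth.
\end{remark}

\section{Newton tensors and the Christoffel--Minkowski problem}\label{s5}

For a symmetric $N\times N$ matrix $A$, let $S_j(A)$ be the $j$-th elementary symmetric function of its eigenvalues. It is the sum of the principal $j\times j$ minors in any orthonormal basis. The \emph{Newton tensor} is $T_j(A)=\partial S_{j+1}/\partial A$. For a unit vector $a$,
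\begin{equation}\label{newton}
\tr T_j(A)=(N-j)S_j(A),\qquad T_j(A)(a,a)=S_j(A|_{a^\perp}),
\end{equation}
where $A|_{a^\perp}$ is the restriction of the quadratic form.

\begin{proposition}[Reilly \cite{Re}]\label{reilly}
If $u$ is smooth, the rows of $T_j(\nabla^2u)$ are divergence-free.
\end{proposition}

\begin{definition}[Gauge]
A \emph{gauge} is a finite convex function that is positively homogeneous of degree one and positive away from the origin.
\end{definition}

\begin{proposition}[Guan--Ma \cite{GM}; Sheng--Trudinger--Wang \cite{STW}]\label{gm}
Let $1\le j<m$, and let $H$ be a gauge on $\R^{m+1}$, smooth away from the origin, with $\int_{\Sp^m}Y\,H(Y)^{-j}\,dY=0$. Then there is a convex function $u$ on $\R^{m+1}$, positively homogeneous of degree one and smooth away from the origin, such that $S_j(\nabla^2u)=H^{-j}$ on $\R^{m+1}\setminus\{0\}$.
\end{proposition}

This is usually written on the sphere as $S_j(u_{ab}+u\delta_{ab})=\phi$, under the hypothesis $(\phi^{-1/j})_{ab}+\phi^{-1/j}\delta_{ab}\ge0$. The statement in \cite{GM} has an additional homotopy assumption, which is removed in \cite{STW}.

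Our approximations will slightly disturb conditions such as $\int YH^{-j}=0$. The next lemma restores them.

\begin{lemma}[Recentering]\label{recenter}
Let $B\subset\R^m$ be a closed ball about $0$. Suppose that continuous maps $F_i:B\to\R^m$ converge uniformly to $F$, and that $a\cdot F(a)>0$ for $a\ne0$. Then, for large $i$, $F_i$ has a zero $a_i$, and $a_i\to0$. If $a\cdot F(a)\ge c|a|^2$ with $c>0$, then $|a_i|\le c^{-1}\sup_B|F_i-F|$.
\end{lemma}

\begin{proof}
For large $i$ the field $F_i$ points outward on $\partial B$, so it has a zero by Brouwer's theorem. Both remaining claims follow from $a_i\cdot F(a_i)\le|a_i|\sup_B|F_i-F|$.
\end{proof}

\section{Details of the proof of Lemma \ref{key} and of Theorem \ref{main}}\label{s6}

In the first two subsections $p$ and $m$ are integers with $2\le p\le m-1$, and $j=m+1-p$. Thus $2\le j\le m-1$. For $y\in\R^m$ we write $r=|y|$ and $\theta=y/r$.

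\subsection{An inequality on the sphere}
The following lemma was suggested by the formula of Goodey and Weil \cite{GW} that expresses the mean section bodies of a convex body through its area measures. We give a direct proof.

\begin{lemma}\label{sphere}
Write points of $\R^{m+1}$ as $Y=(y,t)$. If $H$ is a gauge on $\R^{m+1}$ with $\int_{\Sp^m}YH^{-j}\,dY=0$, then
\[
\int_{\Sp^m}r^{-p}(1-p\theta_1^2)\,H^{-j}\,dY\ge0.
\]
\end{lemma}

\begin{proof}
The function $r^{-p}$ is integrable on $\Sp^m$, since $p<m$. Approximate $H$ uniformly on the sphere by smooth gauges $H_i$. The maps $F_i(a)=\int_{\Sp^m}Y(H_i-a\cdot Y)^{-j}$ converge uniformly near $0$ to a map $F$ with
\[
a\cdot F(a)=\int_{\Sp^m}(a\cdot Y)\big[(H-a\cdot Y)^{-j}-H^{-j}\big]\,dY>0\qquad(a\neq0).
\]
By Lemma \ref{recenter}, $H$ is a uniform limit on the sphere of smooth gauges $H_i-a_i\cdot Y$ that satisfy the hypothesis. So we may assume that $H$ is smooth.

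Take $u$ from Proposition \ref{gm} and put $A=\nabla^2u\ge0$. Let $e$ and $\tau$ be the unit vectors of the $y_1$-axis and the $t$-axis. Write $y=y_1e+z$ and $\omega=z/|z|$, and put $c=p|z|^2/r^2=p(1-\theta_1^2)\ge0$. Define
\[
S=S_j(A)=H^{-j},\quad T=T_j(A),\qquad S'=S_j(A|_{e^\perp}),\quad T'=T_j(A|_{e^\perp}).
\]
By \eqref{newton}, $\tr T=pS$, $T(e,e)=S'$ and $\tr T'=(p-1)S'$. For a unit vector $a\perp e$ let
\[
Q(a)=S-S'-T(a,a)+T'(a,a).
\]
Complete $e,a$ to an orthonormal basis. By \eqref{newton} and inclusion--exclusion, $Q(a)$ is the sum of those principal $j\times j$ minors of $A$ that involve both $e$ and $a$. Therefore $Q(a)\ge0$.

By Proposition \ref{reilly}, $T$ is divergence-free, and $T'$ is divergence-free on each hyperplane $y_1=\mathrm{const}$. Consider the vector fields
\[
Z=r^{-p}\,T(y_1e-z),\qquad Z'=r^{-p}\,T'z.
\]
The trace of $T$ over the $z$-variables is $pS-S'-T(\tau,\tau)$. By the symmetry of $T$, we have $T(y_1e-z,y)=y_1^2S'-|z|^2T(\omega,\omega)$. Hence
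\begin{align*}
r^p\dv Z&=(2-p\theta_1^2)S'-pS+T(\tau,\tau)+c\,T(\omega,\omega),\\
r^p\dv Z'&=(p-1)S'-T'(\tau,\tau)-c\,T'(\omega,\omega).
\end{align*}
Add these and substitute $T(a,a)-T'(a,a)=S-S'-Q(a)$ for $a=\tau$ and $a=\omega$. The terms in $S'$ cancel, leaving
\begin{equation}\label{identity}
\boxed{\;r^p\dv(Z+Z')=(1-p\theta_1^2)\,S-Q(\tau)-c\,Q(\omega).\;}
\end{equation}

The field $Z+Z'$ is homogeneous of degree $1-p-j=-m$, so it has the same flux through the spheres $|Y|=1$ and $|Y|=2$. Between them it is singular only on the $t$-axis, and its flux through the tube $r=\delta$ is $O(\delta^{m-p})\to0$. Its divergence therefore has integral zero over the shell, and by homogeneity also over $\Sp^m$. Now \eqref{identity} gives
\[
\int_{\Sp^m}r^{-p}(1-p\theta_1^2)H^{-j}=\int_{\Sp^m}r^{-p}\big(Q(\tau)+c\,Q(\omega)\big)\ge0.\qedhere
\]
\end{proof}

\subsection{Uniform densities}
The affine factor in the next two lemmas will give us strict positivity.

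\begin{lemma}\label{body}
Let $K\subset\R^m$ be a convex body with $\int_Ky\,r^{-p}dy=0$, and let $v\in\R^m$ satisfy $v\cdot y\le1$ on $K$. Then
\[
\int_K(1-v\cdot y)\,r^{-p}(1-p\theta_1^2)\,dy\ge0.
\]
\end{lemma}

\begin{proof}
The origin is the barycenter of a positive density on $K$, so it is an interior point. Let $\varphi$ be the gauge with $K=\{\varphi\le1\}$. Then $v\cdot y\le\varphi(y)$, and the hypothesis reads $\int_{\Sp^{m-1}}\theta\varphi^{-j}d\theta=0$. For $\eps>0$ define a gauge on $\R^{m+1}$ by
\[
H_\eps(y,t)=\max\{\varphi(y),\ \eps|t|+v\cdot y\}.
\]
Let $a\in\R^m$ range over a ball on which $|a\cdot y|\le\varphi(y)/2$. Then $H_\eps-a\cdot y$ is also a gauge. Put
\[
F_\eps(a)=\int_{\Sp^m}y\,(H_\eps-a\cdot y)^{-j}\,dY.
\]
The integrand is $O(r^{1-j})$, which is integrable, and $H_\eps\downarrow\varphi(y)$ as $\eps\downarrow0$. So $F_\eps$ converges uniformly to a positive multiple of $\int_{\Sp^{m-1}}\theta(\varphi-a\cdot\theta)^{-j}d\theta$. As in the previous proof, Lemma \ref{recenter} gives zeros $a_\eps\to0$.

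Since $H_\eps$ is even in $t$, the gauge $H_\eps-a_\eps\cdot y$ satisfies the hypothesis of Lemma \ref{sphere}. The integrand in that lemma is homogeneous of degree $-(m+1)$, so its integral over $\Sp^m$ equals its integral over the cylinder $\Sp^{m-1}\times\R$. Substituting $s=\eps|t|$, we get
\[
\int_{\Sp^{m-1}}(1-p\theta_1^2)\int_0^\infty\big(\max\{\varphi,s+v\cdot\theta\}-a_\eps\cdot\theta\big)^{-j}\,ds\,d\theta\ge0.
\]
As $\eps\to0$, the inner integral converges uniformly to
\[
\varphi^{-j}(\varphi-v\cdot\theta)+\frac{\varphi^{1-j}}{j-1}
=j\int_0^{1/\varphi}(1-r\,v\cdot\theta)\,r^{j-2}\,dr.
\]
Since $j-2=m-1-p$, this is the claim in polar coordinates.
\end{proof}

\subsection{Log-concave densities and finite bandwidths}
We use the standard approximation of a log-concave density by marginals of convex bodies; see e.g.\ \cite{AKM}. The parameter $\eta$ is produced by a high-dimensional ball, whose mass concentrates near its boundary.

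\begin{lemma}\label{logc}
Let $(p,\eta)$ be admissible in dimension $d$, and let $\rho$ be a log-concave density on $\R^d$ with bounded support. If $\int yR^{-p}\rho\,dy=0$ and $v\cdot y\le1$ on the support, then $\int(1-v\cdot y)D_p\,\rho\,dy\ge0$.
\end{lemma}

\begin{proof}
For $|a|\le1$ and large $N$, let $\psi(y)=1+(\log\rho(y)+a\cdot y)/N$. This function is concave, so the closure $K_N(a)$ of
\[
\{(y,z,z')\in\R^d\times\R^N\times\R^N:\ |z|\le\eta,\ |z'|<\psi(y)/N\}
\]
is a convex body. If $\eta=0$, we omit the variable $z$. Put $s^2=|z|^2+|z'|^2$, and let $\Theta(y,s)$ be either of
\[
\frac{y}{(|y|^2+s^2)^{p/2}},\qquad
\frac{1-v\cdot y}{(|y|^2+s^2)^{p/2}}\Big(1-\frac{p\,y_1^2}{|y|^2+s^2}\Big).
\]
Let $U,U'$ be independent and uniform in the unit ball of $\R^N$. With a constant $c_N>0$ independent of $a$,
\begin{equation}\label{lift}
c_N\int_{K_N(a)}\Theta=\int\psi_+(y)^N\ \mathbb E\,\Theta\Big(y,\sqrt{\eta^2|U|^2+\psi_+(y)^2|U'|^2/N^2}\Big)\,dy.
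\end{equation}
As $N\to\infty$, we have $\psi_+^N\to\rho e^{a\cdot y}$, and the second argument of $\Theta$ tends to $\eta$ in probability, both uniformly in $y$ and $a$. If $\eta>0$, then $|\Theta|\le C|U|^{-p}$, and $\mathbb E|U|^{-2p}=N/(N-2p)$ stays bounded. If $\eta=0$, then $|\Theta|\le C|y|^{-p}$, which is integrable on the support. In both cases \eqref{lift} converges to $\int\Theta(y,\eta)\rho e^{a\cdot y}dy$, uniformly in $a$.

For the first choice of $\Theta$, the limit $F(a)$ satisfies
\[
a\cdot F(a)=\int(a\cdot y)(e^{a\cdot y}-1)R^{-p}\rho\,dy>0\qquad(a\ne0).
\]
So \eqref{lift} vanishes at some $a_N\to0$, by Lemma \ref{recenter}. The body $K_N(a_N)$ is symmetric in $(z,z')$, and therefore satisfies the hypothesis of Lemma \ref{body}. That lemma says that \eqref{lift} is nonnegative at $a_N$ for the second choice of $\Theta$. Let $N\to\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{key}}
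We add a variable $\sigma\in\R$ and use the pair $(p+1,\eta)$, which is admissible in dimension $d+1$. We continue to write $R=R(y)$. For $l=0$ and $l=p-1$, scaling and then differentiation in $y_1$ give
\begin{equation}\label{abel}
\int_\R\frac{|\sigma|^l\,d\sigma}{(R^2+\sigma^2)^{(p+1)/2}}=b_lR^{l-p},\qquad
\int_\R D_{p+1}(y,\sigma)\,|\sigma|^l\,d\sigma=b_lD_{p-l}(y),
\end{equation}
with $0<b_l<\infty$. For small $\eps>0$ and small $a\in\R^d$, consider
\[
\rho_{\eps,a}(y,\sigma)=\rho(y)\,e^{a\cdot y}\,\mathbf 1\{|y|\le\eps^{-1/2}\}\,\big(1-\eps|\sigma|^{p-1}\big)_+.
\]
It is log-concave because $p\ge2$, it has bounded support, and it is even in $\sigma$. Its last factor equals $1-\eps\min\{|\sigma|^{p-1},1/\eps\}$. By \eqref{abel} and the exponential decay of $\rho$,
\[
\iint\frac{y\,\rho_{\eps,a}}{(R^2+\sigma^2)^{(p+1)/2}}\,d\sigma\,dy=b_0\int yR^{-p}\rho\,e^{a\cdot y}\,dy+O(\eps),
\]
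uniformly for small $a$. The main term vanishes at $a=0$ and has a positive definite derivative there. By Lemma \ref{recenter}, the left side vanishes at some $a_\eps=O(\eps)$.

On the support of $\rho_{\eps,a_\eps}$ we have $|a_\eps\cdot y|=O(\eps^{1/2})$. So Lemma \ref{logc} applies, after normalization, with $v=(a_\eps,0)$. This choice cancels the tilt to first order:
\[
(1-a_\eps\cdot y)\,e^{a_\eps\cdot y}=1+O(\eps^2|y|^2).
\]
Using \eqref{abel} and dominated convergence, we obtain
\[
0\le\iint(1-a_\eps\cdot y)\,D_{p+1}\,\rho_{\eps,a_\eps}\,d\sigma\,dy
=b_0\int D_p\,\rho-\eps\,b_{p-1}\int D_1\,\rho+o(\eps).
\]
But $D_1=R^{-1}(1-y_1^2/R^2)$ is positive almost everywhere, as either $\eta>0$ or $d\ge3$. Hence $\int D_p\,\rho>0$. \qed

\subsection{Proof of Theorem \ref{main}}
By Lemma \ref{key}, $\nabla^2\Psi$ is positive definite at each stationary point $x^*$, so these points are isolated. Also $\nabla^2\Psi\le G\,I$, because $D_p\le R^{-p}$. By \eqref{map}, $M$ is differentiable at $x^*$ with derivative
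\begin{equation}\label{jac}
I-\nabla^2\Psi(x^*)/G(x^*),
\end{equation}
a symmetric matrix with eigenvalues in $[0,1)$. So $x^*$ attracts a neighborhood of itself at a linear rate, and its basin is open.

The function $q\mapsto\kappa(\sqrt{\eta^2+q})$ is concave. Bounding it by its tangent line gives the usual MS inequality \cite{CM},
\[
\Psi(M(x))\le\Psi(x)-\tfrac12G(x)\,|M(x)-x|^2.
\]
As $|x|\to\infty$, $\Psi\to\infty$ if $p=2$, while for $p\ge3$ the function $\Psi$ is negative and tends to $0$. Hence every trajectory is bounded and its steps tend to zero. Its accumulation points then form a connected set of stationary points, which must be a single point.

The basins are thus disjoint open sets covering $\R^d$, so there is exactly one. As $\Psi$ decreases along trajectories, $x^*$ is its global minimum. \qed

\section{Consequences for clustering}\label{s7}

\subsection{Failure case of a general positive definite kernel}

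\begin{proposition}\label{split}
For large $d$, there are a log-concave density on $\R^d$ and a completely monotone profile $k$ such that $f_{1,k}$ has at least two local maxima.
\end{proposition}

\begin{proof}
For $t=1,2$, let $\phi_t$ be the convolution of $e^{-tx^2/2}$ with $e^{-x}\mathbf 1_{x>0}$, normalized to have maximum $1$. It is log-concave, and its mode $m_t$ is the unique solution $x$ of
\[
\int_0^\infty e^{t(xy-y^2/2)}e^{-y}\,dy=1.
\]
The left side is strictly convex in $t$ and equals $1$ at $t=0$. Hence $m_1\ne m_2$. Let $\bar m$ be their midpoint.

The function $f(x)=\prod_i\phi_1(x_i)+\prod_i\phi_2(x_i)$ is the population KDE of a product of exponential laws, for a profile $k(q)=c_1e^{-q/2}+c_2e^{-q}$ with $c_1,c_2>0$. On the hyperplane $\sum x_i=d\bar m$, log-concavity gives $f\le\phi_1(\bar m)^d+\phi_2(\bar m)^d<1$ for large $d$. On the other hand, $f>1$ at the two points $(m_t,\dots,m_t)$, and $f\to0$ at infinity. So there is a local maximum on each side of the hyperplane.
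\end{proof}

\subsection{Exact recovery with Cauchy-type kernels}
Let $E(q)=-2qk''(q)/k'(q)$. The bandwidth threshold in \cite[Theorem 1]{Pal} is defined by $E=1$. We work near $E=2$ instead. For the Cauchy-type profile $k(q)=1/(1+q^\alpha)$,
\[
E(q)=2(1-\alpha)+\frac{4\alpha q^\alpha}{1+q^\alpha},\qquad\text{so}\quad|E(q)-2|\le2\alpha\quad\text{for all }q>0.
\]
As in the experiments of \cite{Pal}, we regularize the singular weights. Given a sample $X_1,\dots,X_n$ and an arbitrarily small $\eta>0$, the update is
\begin{equation}\label{sample}
x\mapsto\frac{\sum_iX_i\,g\big((\eta^2+|x-X_i|^2)/h^2\big)}{\sum_ig\big((\eta^2+|x-X_i|^2)/h^2\big)}.
\end{equation}

\begin{theorem}\label{cluster}
Let $d\ge3$, let $\rho_1,\dots,\rho_J$ be log-concave densities on $\R^d$ with bounded supports, and let $\pi_1,\dots,\pi_J>0$ sum to one. There are $\delta>0$ and $L<\infty$, depending only on these data, with the following property.

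Let $c_1,\dots,c_J$ be at mutual distances at least $L$, and let $X_1,X_2,\dots$ be independent with density $\sum_l\pi_l\rho_l(\cdot-c_l)$. Let $k\in C^2((0,\infty))$ satisfy $k'<0$ and $|E-2|\le\delta$. Fix any $h>0$ and $\eta\in(0,1]$. Then almost surely, for all large $n$, the iteration \eqref{sample} converges from every data point, and two data points have the same limit if and only if they come from the same component.
\end{theorem}

This applies to all Cauchy-type profiles with $0<\alpha\le\delta/2$. We first check that the conclusion of Theorem \ref{main} is stable.

\begin{lemma}[Stability of a single basin]\label{stable}
In the setting of Theorem \ref{main}, suppose that $\rho$ is supported in $\{|y|\le b\}$, and let $B=\{|x|\le2b\}$. If $(\widetilde G,\widetilde V)$ is close enough to $(G,\nabla\Psi)$ in $C^0(B)\times C^1(B)$, then $\widetilde M(x)=x-\widetilde V(x)/\widetilde G(x)$ maps $B$ into itself, and all its trajectories in $B$ converge to the same point.
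\end{lemma}

\begin{proof}
Since $|M|\le b$, we have $\widetilde M(B)\subset B$ for close enough pairs. By \eqref{jac} and continuity, there are $s>0$ and $\lambda<1$ such that all close enough pairs satisfy
\[
\|I-\nabla\widetilde V(x')/\widetilde G(x)\|\le\lambda\qquad\text{for }x,x'\in B(x^*,3s).
\]
By Lemma \ref{recenter}, we may also assume that $\widetilde V$ has a zero $\tilde x\in B(x^*,s)$. Then $|\widetilde M(x)-\tilde x|\le\lambda|x-\tilde x|$ on $B(\tilde x,2s)$, which contains the open ball $B(x^*,s)$.

The latter ball is invariant under $M$, and by Theorem \ref{main} every trajectory of $M$ enters it. By compactness, some iterate $M^N$ maps $B$ into it. The same is then true of $\widetilde M^N$ for close enough pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cluster}]
Choose $b$ so that all the $\rho_l$ are supported in $\{|y|\le b\}$. Fix a component $l$ and translate so that $c_l=0$. Let $G_\eta,\Psi_\eta$ be the functions of Section \ref{s2} for $\rho_l$ and $p=2$. Since $d\ge3$, every $\eta\in[0,1]$ is admissible, and $(G_\eta,\nabla\Psi_\eta)$ depends continuously on $\eta$ in $C^0(B)\times C^1(B)$. By compactness, one tolerance $\eps>0$ works in Lemma \ref{stable} for all $\eta\in[0,1]$.

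Normalize the weights as $W(R)=g(R^2/h^2)/g(1/h^2)$. Then $d\log W/d\log R=-E$, so, for every $h$,
\[
\big|\log(R^2W(R))\big|\le\delta\,|\log R|.
\]
Let $P$ be the mixture, write $R=R(x-y)$, and define
\[
\widetilde G(x)=\pi_l^{-1}\int W\,dP(y),\qquad\widetilde V(x)=\pi_l^{-1}\int(x-y)W\,dP(y).
\]
The integrand of $\nabla\widetilde V$ is $W\big(I-E\,(x-y)(x-y)^{T}/R^2\big)$. Take $\delta\le1/4$. On $B$, the other components contribute $O(L^{-3/4})$ to $\widetilde G$, $\widetilde V$ and $\nabla\widetilde V$. For component $l$, the three integrands differ from those for the weight $R^{-2}$ by at most $C\delta|x-y|^{-5/2}$, which is locally integrable. These bounds are uniform in $k$, $h$, $\eta$ and the centers. So for small $\delta$ and large $L$, the pair $(\widetilde G,\widetilde V)$ is within $\eps/2$ of $(G_\eta,\nabla\Psi_\eta)$.

Now fix $k$, $h$, $\eta>0$ and the centers. The three integrands are continuous on a compact set. By the uniform law of large numbers, replacing $P$ by the empirical measure changes the pair by less than $\eps/2$, almost surely for large $n$. The resulting map $\widetilde M$ is \eqref{sample}. By Lemma \ref{stable}, all data points of component $l$ converge to one point within distance $2b$ of $c_l$. These $J$ points are distinct once $L>4b$.
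\end{proof}

\begin{thebibliography}{99}

\bibitem{Gh} Y. Aliyari Ghassabeh, \emph{A sufficient condition for the convergence of the mean shift algorithm with Gaussian kernel}, J. Multivariate Anal. \textbf{135} (2015), 1--10.

\bibitem{An} T. W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. \textbf{6} (1955), 170--176.

\bibitem{AKM} S. Artstein-Avidan, B. Klartag and V. Milman, \emph{The Santal\'o point of a function, and a functional form of the Santal\'o inequality}, Mathematika \textbf{51} (2004), 33--48.

\bibitem{CM} D. Comaniciu and P. Meer, \emph{Mean shift: a robust approach toward feature space analysis}, IEEE Trans. Pattern Anal. Mach. Intell. \textbf{24} (2002), 603--619.

\bibitem{GW} P. Goodey and W. Weil, \emph{Sums of sections, surface area measures, and the general Minkowski problem}, J. Differential Geom. \textbf{97} (2014), 477--514.

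\bibitem{GM} P. Guan and X.-N. Ma, \emph{The Christoffel--Minkowski problem I: convexity of solutions of a Hessian equation}, Invent. Math. \textbf{151} (2003), 553--577.

\bibitem{Ib} I. A. Ibragimov, \emph{On the composition of unimodal distributions}, Teor. Veroyatnost. i Primenen. \textbf{1} (1956), 283--288.

\bibitem{OH} J. O'Hara, \emph{Renormalization of potentials and generalized centers}, Adv. in Appl. Math. \textbf{48} (2012), 365--392; arXiv:1008.2731.

\bibitem{OH2} J. O'Hara, \emph{Uniqueness of centers of nearly spherical bodies}, arXiv:2103.07685.

\bibitem{Pal} S. Pal, \emph{Convergence and clustering analysis for Mean Shift with radially symmetric, positive definite kernels}, arXiv:2506.19837.

\bibitem{Pr} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem{Re} R. C. Reilly, \emph{On the Hessian of a function and the curvatures of its graph}, Michigan Math. J. \textbf{20} (1973), 373--383.

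\bibitem{Sa1} S. Sakata, \emph{Experimental investigation on the uniqueness of a center of a body}, arXiv:1603.02926.

\bibitem{Sa2} S. Sakata, \emph{Stationary radial centers and characterization of convex polyhedrons}, arXiv:1603.08324.

\bibitem{STW} W. Sheng, N. Trudinger and X.-J. Wang, \emph{Convex hypersurfaces of prescribed Weingarten curvatures}, Comm. Anal. Geom. \textbf{12} (2004), 213--232.

\bibitem{YT} R. Yamasaki and T. Tanaka, \emph{Convergence analysis of mean shift}, arXiv:2305.08463.

\end{thebibliography}

\end{document}
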